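# Linear-Time Optimization of Ray Potentials under Median-Unbiased Depth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A ray potential charges a pixel for the depth and class of the first occupied voxel on its ray. Such potentials model visibility exactly. However, minimizing them is NP-hard, their convex relaxations are weak, and the solvers in use give no guarantee on the reconstructed scene.

We give such a guarantee. Suppose that the measurements are independent, that the true depth is the median of each with a known margin $\gamma$, and that no voxel behind the surface is reported with probability above $\rho$. The noise laws may be unknown and may vary between rays. For every scene with $A$ visible voxels among $V$ and every set of rays, a deterministic linear-time algorithm returns a labelling with the wrong depth on $O((1+\rho/\gamma)A\log V/\gamma^2)$ rays in expectation. This is minimax optimal when $\rho=O(\gamma)$, $\gamma\le1/4$ and $A\le V^{3/4}$. The method extends to semantic labels. If the true scene also minimizes each expected potential, the output nearly minimizes the ray energy for a suitable smoothness weight.

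## 1. Introduction

This paper concerns the recovery of a labelled voxel grid from per-pixel estimates of depth and class. The usual approach turns each estimate into unary costs, which guess that some voxels behind the measured point are occupied. Savinov, Ladický, Häne and Pollefeys [1] showed that unary costs thicken thin objects and close openings. They replaced them by a potential on the whole ray, optimized by graph cuts under the QPBO relaxation. Their sequel [2] reports that this relaxation, run without initialization on a two-label problem, decides no voxel at all. It proposes a non-convex scheme that reaches a critical point. This leaves open whether an efficient method can handle visibility exactly and provably recover an arbitrary scene from noisy data.

We show that it can, provided the depth errors are independent and have median zero with a margin. The algorithm stores one opacity per voxel. Each ray is first rendered with the current opacities. Its measurement then updates the voxels up to the rendered depth, and none behind it. Every ray through a truly occupied voxel supports that voxel on average, whether or not the voxel is hidden from it. Hence few rays can be rendered through the true surface. These few rays are the only source of support for false surfaces, so few rays are stopped early.

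The resulting error bound does not depend on the number of rays, the camera placement, or the thickness of the objects. Consider an $n^3$ grid with $O(n^2)$ visible voxels, seen in $m$ images of $n^2$ pixels. For fixed $\gamma$, the expected fraction of wrong pixels is $O(\log n/m)$.

Theorems 1–3 treat geometry, semantics and the energy. Theorem 4 removes the margin assumption for randomly drawn rays, with a weaker error measure. Section 4 proves lower bounds. It also gives a noise law that our method handles but under which no ray-by-ray convex relaxation of the depth cost in [1] is tight. We do not claim to minimize the energy on worst-case data, and we report no experiments.

### 1.1. Related Work

Volumetric fusion goes back to [3], and log-odds updates of voxels to occupancy grids [4]. Space carving [5] handles visibility provably, given a reliable consistency test. Pollard and Mundy [6] update voxel probabilities online using the current visibility, and theirs is the closest algorithm to ours. A visibility-based median of depth maps is used in [7]. Besides [1, 2], ray potentials have been treated by message passing [8, 9, 10] and by gradient descent [11]. We know of no finite-sample error bound for arbitrary scenes for any of these methods.

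Our tools come from learning theory. Multiplicative updates from small initial weights, and the resulting bounds of the form $A\log V$, are due to Littlestone [12]. Inequalities (5) and (6) below are standard regret bounds for experts that are active only in some rounds [13]. The margin condition is an analogue of Massart noise [14]. Theorem 4 uses the usual online-to-batch conversion, and Step 5 below is the classical matching approximation for vertex cover. What is new is the update along the ray and the way early stops are charged to late ones. The lower bound uses a recent point–line construction of Pohoata [15].

## 2. Ray Energy and Measurements

The grid has $V$ voxels, and we write $\ell=\ln(V+1)$. A labelling $\mathbf x$ gives each voxel a label from a set $\mathcal L$, one of which is free space. There are $R$ rays. Ray $r$ is a sequence of distinct voxels $r_0,\dots,r_{N_r-1}$, and $S=\sum_rN_r$ is the total length. Let $K^r(\mathbf x)$ be the position of the first occupied voxel on $r$, or $N_r$ if there is none. Let $l^r(\mathbf x)$ be its label, or free space if there is none. The energy of [1] with a Potts regularizer is

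$$E(\mathbf x)=\sum_r\phi_r\big(K^r(\mathbf x),l^r(\mathbf x)\big)+\lambda\,\mathrm{area}(\mathbf x).\tag{1}$$

Here the area counts faces between different labels, and the outside of the grid is free.

The measurements of different rays are independent. We express the depth measurement of $r$ by *votes* $s_r(i)\in[-1,1]$ on whether the ray ends at or before position $i$. The basic example is a measured position $y_r\in\{0,\dots,N_r\}$, with

$$s_r(i)=\begin{cases}+1&\text{if }y_r\le i,\\-1&\text{otherwise.}\end{cases}\tag{2}$$

Put $\mu_r(i)=\mathbb E\,s_r(i)$, with $\mu_r(-1)=-1$ and $\mu_r(N_r)=1$. We assume throughout that $\mu_r$ is nondecreasing, which is automatic for (2).

Fix a true labelling $\mathbf x^*$ and let $d_r=K^r(\mathbf x^*)$. Let $X$ be the set of *visible* voxels, those that are the first hit of some ray, and suppose $A=|X|\ge1$. Fix $0<\gamma\le1/2$ and $\rho\ge0$. A ray is *regular* if

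$$\mu_r(d_r-1)\le-2\gamma,\qquad\mu_r(d_r)\ge2\gamma,\qquad\mu_r(i)-\mu_r(i-1)\le2\rho\quad\text{for }d_r<i<N_r.\tag{3}$$

For the votes (2), the first two conditions say that $y_r<d_r$ and $y_r>d_r$ each have probability at most $1/2-\gamma$. The third says that no voxel behind the surface is reported with probability above $\rho$. One can always take $\rho=1/2$.

We allow irregular rays, and measure them by

$$H=\sum_{r\text{ irregular}}\big(1+|r\cap X|\big).$$

Our bounds are stated in terms of

$$B=\Big(25+\frac{12\rho}{\gamma}\Big)\Big(\frac{A\ell}{\gamma^2}+\frac{2H}{\gamma}\Big).\tag{4}$$

### 2.1. Optimization of the 2-label Problem

**Theorem 1.** *Given the rays, their votes and $\gamma$, a deterministic algorithm computes a labelling $\hat{\mathbf x}$ in $O(V+R+S)$ arithmetic operations. The expected number of rays with $K^r(\hat{\mathbf x})\ne d_r$ is at most $2B$.*

The construction and its proof have five steps:

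1. One pass over the rays, which predicts a depth for each.
2. Two inequalities satisfied by this pass.
3. A bound on the predictions behind the surface.
4. A bound on the predictions in front of it.
5. Conversion of the predictions into a single labelling.

**Step 1: the pass.** Each voxel stores a number $\theta_v$ and has opacity $p_v=1/(1+e^{-\theta_v})$. The rays may come in any fixed order.

> **Algorithm 1.** *Rendering and voting.*
>
> **Input:** rays, votes, step size $0<\varepsilon\le1/2$. **Output:** predicted depths $k_r$.
>
> Set $\theta_v=-\ln V$ for all $v$. Then, for each ray $r$:
>
> 1. Let $k_r$ be the least $i$ with $p_{r_0}+\dots+p_{r_i}\ge1/2$, or $N_r$ if there is none.
> 2. For each $i<k_r$, put $g_i=\frac12\big(s_r(i)+s_r(k_r-1)\big)$.
> 3. If $k_r<N_r$, put $g_{k_r}=s_r(k_r)$.
> 4. Add $\varepsilon g_i$ to $\theta_{r_i}$ at each of these positions.

When one ray is under discussion we drop its index. We write $I=\{i:i\le k,\ i<N\}$ for the updated positions and $p_i$ for the opacities just before the update. The definition of $k$ gives three facts:

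- $p_i<1/2$ for every $i<k$;
- $\sum_{i\in I}p_i\le3/2$;
- $\sum_{i\in I}p_i\ge1/2$ if $k<N$.

Let $G_i$ be $g_i$ with each vote replaced by its mean. Since $\mu$ is nondecreasing, $G_i\ge\mu(i)$.

**Step 2: two inequalities.** For every fixed set $X$ of voxels,

$$\mathbb E\sum_r\ \sum_{i\in I,\ r_i\in X}(1-p_i)(G_i-\varepsilon)\le\frac{|X|\,\ell}{\varepsilon},\tag{5}$$

$$\mathbb E\sum_r\ \sum_{i\in I,\ r_i\notin X}p_i(-G_i-\varepsilon)\le\frac1\varepsilon.\tag{6}$$

To prove them, let $p=1/(1+e^{-\theta})$ and $|z|\le1$. From $e^z\le1+z+z^2$ we get

$$\ln(1+e^{\theta+z})-\ln(1+e^\theta)=\ln\big(1+p(e^z-1)\big)\le p(z+z^2).$$

Changing the signs of $\theta$ and $z$ gives

$$\ln(1+e^{-\theta-z})-\ln(1+e^{-\theta})\le(1-p)(-z+z^2).$$

The quantities $\ln(1+e^{\theta_v})$ and $\ln(1+e^{-\theta_v})$ are always nonnegative. Initially the first is at most $1/V$ and the second equals $\ell$.

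Take $z=\varepsilon g_i$, so that $z^2\le\varepsilon^2$. Sum the second inequality over all updates of voxels in $X$, and the first over all other updates. This gives (5) and (6) with $g_i$ in place of $G_i$. Both $k$ and the $p_i$ depend only on earlier rays, so they are independent of the current votes. We may therefore replace $g_i$ by $G_i$ under the expectation.

For the rest of the proof, $\varepsilon=\gamma$ and $X$ is the visible set. Put $T=A\ell/\gamma+2H$. Call a regular ray *late* if $k>d$ and *early* if $k<d$.

**Step 3: late rays.** On a regular ray, every voxel of $X$ has position $i\ge d$, so $G_i\ge2\gamma$. All its terms in (5) are thus nonnegative. If the ray is late, then $p_d<1/2$, and the term $i=d$ is at least

$$\frac12\Big(\frac{2\gamma+\mu(k-1)}2-\gamma\Big)=\frac{\mu(k-1)}4.$$

An irregular ray contributes at least $-2|r\cap X|$. Hence

$$\mathbb E\sum_{r\text{ late}}\mu_r(k_r-1)\le4T.\tag{7}$$

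Each summand is at least $2\gamma$, so the expected number of late rays is at most $2T/\gamma$.

**Step 4: early rays.** We bound the contribution of each ray to (6) from below.

- On an early ray, no updated voxel is in $X$, every $G_i$ is at most $-2\gamma$, and $k<N$. The contribution is at least $\gamma/2$.
- On a regular ray with $k=d$, the updated voxels outside $X$ have $i<d$ and $G_i\le-2\gamma$. The contribution is nonnegative.
- On a late ray, $G_i\le\mu(k-1)+2\rho$ for all $i\in I$, and $\mu(k-1)\ge2\gamma$. The contribution is at least $-\frac32(\frac32+\rho/\gamma)\,\mu(k-1)$.
- An irregular ray contributes at least $-3$.

Using (7) and $1/\gamma+3H\le2T$, we obtain

$$\frac\gamma2\,\mathbb E\,\#\{\text{early rays}\}\le\frac1\gamma+3H+\Big(9+\frac{6\rho}\gamma\Big)T\le\Big(11+\frac{6\rho}\gamma\Big)T.$$

Let $W$ count the rays that are late, early or irregular. There are at most $T/\gamma$ irregular rays. Adding the three counts gives

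$$\mathbb EW\le(25+12\rho/\gamma)\,T/\gamma=B.\tag{8}$$

**Step 5: a single labelling.** Two rays *conflict* if one is predicted to stop at a voxel that the other is predicted to pass. At least one of two conflicting predictions is wrong.

Give each voxel a stack of the rays predicted to stop there. Visit the rays once more. If $r$ has not been discarded, walk through its positions $i<k_r$. At the first voxel whose stack holds an undiscarded ray, discard that ray together with $r$. Discarded entries are popped when they are met, so this takes linear time.

No two surviving rays conflict. Let $\hat{\mathbf x}$ occupy exactly the voxels at which survivors stop. Then $K^r(\hat{\mathbf x})=k_r$ for every survivor. A ray that is wrong in $\hat{\mathbf x}$ is therefore either a wrongly predicted survivor or a member of a discarded pair. Each pair contains a wrong prediction, so at most $2W$ rays are wrong. With (8), this proves Theorem 1. ∎

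### 2.2. Optimization of the Multi-label Problem

Now the measurement of ray $r$ also includes a cost $C_r(l)\in[0,1]$ for each occupied class $l$. These costs may be correlated with the votes of the same ray. We assume that, for some $\beta>0$, every regular ray that hits the scene satisfies

$$\mathbb E\big[C_r(l)-C_r(l^r(\mathbf x^*))\big]\ge\beta\quad\text{for every occupied class }l\ne l^r(\mathbf x^*).\tag{9}$$

After Algorithm 1, give each voxel the class of least total cost over the rays predicted to stop there. Then run Step 5.

**Theorem 2.** *Under (9), the expected number of rays on which the output has the wrong depth or the wrong class is at most $2B'$, where*

$$B'=\Big(1+\frac2\beta\Big)B+\frac{2A\ln|\mathcal L|}{\beta^2}.$$

*The additional running time is $O(R|\mathcal L|)$.*

*Proof.* Fix $v\in X$, with true class $l^*$. Among the rays predicted to stop at $v$, let $m_v$ count those that are regular and have $k_r=d_r$. Let $e_v$ count the others, so that $\sum_ve_v\le W$. For a class $l\ne l^*$, let $Z_l$ be the sum of $C_r(l)-C_r(l^*)$ over the first group.

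Membership of a ray in this group is decided before its measurement is read. By (9) and Hoeffding's lemma, each summand $\xi$ has $\mathbb Ee^{-\beta\xi}\le e^{-\beta^2/2}$. Conditioning on one ray at a time shows that

$$M_l=\exp\big(\beta^2m_v/2-\beta Z_l\big)$$

has expectation at most $1$.

If $v$ receives the wrong class $l$, then $Z_l\le e_v$, and so

$$m_v\le\frac{2e_v}\beta+\frac2{\beta^2}\ln\Big(1+\sum_{l'\ne l^*}M_{l'}\Big).$$

The logarithm is nonnegative, and by Jensen's inequality its mean is at most $\ln|\mathcal L|$. Let $W'$ count the rays whose predicted depth or class is wrong. Summing over $v$ and adding $W$ gives $\mathbb EW'\le B'$. As before, Step 5 leaves at most $2W'$ wrong rays. ∎

To compare with the global minimum of (1), we add one last operation: free every voxel at which fewer than $\lambda$ survivors stop. Call the result $\hat{\mathbf x}_\lambda$.

**Theorem 3.** *In the setting of Theorem 2, suppose that each ray enters at the boundary of the grid and moves between face-adjacent voxels. Suppose that $\phi_r$ takes values in $[0,1]$ and is computed from the measurement of $r$, and that $\mathbb E\phi_r$ is smallest at the true depth and class. Put $\ell'=\ln(2V|\mathcal L|)$. Then, for every $\lambda>0$,*

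$$\mathbb E\Big[E(\hat{\mathbf x}_\lambda)-\min_{\mathbf x}E(\mathbf x)\Big]\le8B'+8\lambda A+\frac{R\ell'}{2\lambda}.$$

For $\lambda=\sqrt{R\ell'/A}$, the gap per ray is $O\big(B'/R+\sqrt{A\ell'/R}\big)$. The hypothesis on $\mathbb E\phi_r$ holds, for example, for bounded negative log-likelihoods of a correctly specified noise model, rescaled to $[0,1]$.

*Proof.* Let $D(\mathbf x)$ be the first sum in (1).

The last operation spoils at most $\lambda A$ correct survivors. A survivor that stops outside $X$ is wrong, so at most $A+W'/\lambda$ voxels remain occupied. Each has six faces. Thus

$$E(\hat{\mathbf x}_\lambda)\le D(\mathbf x^*)+2W'+\lambda A+6\lambda(A+W'/\lambda)=D(\mathbf x^*)+8W'+7\lambda A.$$

In any labelling, each visible voxel has a face adjacent to free space. Freeing the invisible voxels does not change $D$. Writing $|\mathbf x|$ for the number of occupied voxels, we get

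$$\min_{\mathbf x}E(\mathbf x)\ge D(\mathbf x^*)-U,\qquad U=\max_{\mathbf x}\big(D(\mathbf x^*)-D(\mathbf x)-\lambda|\mathbf x|\big).$$

For fixed $\mathbf x$, the difference $D(\mathbf x^*)-D(\mathbf x)$ is a sum of $R$ independent terms in $[-1,1]$ with nonpositive means. At most $(V|\mathcal L|)^a$ labellings have $|\mathbf x|=a$. With $t=\ell'/\lambda$, Hoeffding's lemma gives

$$\mathbb Ee^{tU}\le e^{t^2R/2}\sum_{a\ge0}(V|\mathcal L|)^ae^{-\ell'a}=2e^{t^2R/2}.$$

Hence $\mathbb EU\le R\ell'/(2\lambda)+\lambda$. Since $A\ge1$, the theorem follows. ∎

### 2.3. Optimization without a Margin

Real surfaces do not follow voxel faces, so (3) may fail for every labelling. We now drop this condition and return to two labels.

Let the pairs (ray, measurement) be drawn independently from one arbitrary distribution. Let $\mu$ be the conditional mean of the votes given the ray, again nondecreasing. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. We measure a labelling on a fresh ray, whose first hit is $K$, by

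$$Q(\mathbf x)=\mathbb E\big[\mu(K-1)_++\mu(K)_-\big].$$

For the votes (2), this is twice the mean probability by which $K$ fails to be a median of the measurement.

For any set $X$ of voxels, let $d$ be the first position of the ray in $X$, or $N$ if there is none. Define

$$u=\mu(d-1)_+,\qquad w=\sum_{i:\,r_i\in X}\mu(i)_-,\qquad\kappa=\max_{i:\,r_i\notin X}\big(\mu(i)_+-\mu(i-1)_+\big),$$

where an empty maximum is zero. The term $u$ penalizes $X$ for stopping the ray too late, and $w$ for having voxels too early. The term $\kappa$ is small when the noise is spread over many voxels. Put $\mathrm{err}(X)=\mathbb E[u+w+\kappa]$.

Run Algorithm 1 on $R\ge2$ rays with the shifted votes $\varepsilon+(1-\varepsilon)s_r(i)$. Take the opacities just before a uniformly chosen ray. Form $\hat{\mathbf x}$ by occupying each voxel independently with probability $\min(1,2p_v\ln R)$.

**Theorem 4.** *There is an absolute constant $C$ such that, for every nonempty set $X$ of voxels and every $0<\varepsilon\le1/2$,*

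$$\mathbb E\,Q(\hat{\mathbf x})\le C\ln R\,\Big(\mathrm{err}(X)+\varepsilon+\frac{|X|\,\ell}{\varepsilon R}\Big).$$

With $R\ge4A\ell$ and $\varepsilon=\sqrt{A\ell/R}$, the last two terms are $O(\sqrt{A\ell/R})$ for all $|X|\le A$.

*Proof.* Expectations below include the choice of the ray. That ray is independent of the opacities before it, so it serves as a fresh ray. Let $G_i$ be formed from the unshifted means. The shifted version is then $\varepsilon+(1-\varepsilon)G_i$, so (5) and (6) give

$$\mathbb E\sum_{i\in I,\,r_i\in X}(1-p_i)G_i\le\frac{2|X|\ell}{\varepsilon R},\qquad\mathbb E\sum_{i\in I,\,r_i\notin X}p_i(-G_i)\le\frac2{\varepsilon R}+6\varepsilon.\tag{10}$$

Put $a=\mu(k-1)_+$ and $b=\sum_{i\in I}p_i\,\mu(i)_-$.

We always have $G_i\ge-\mu(i)_-$. If $k>d$, then also $G_d\ge a/2-\mu(d)_-$ and $p_d<1/2$. The first sum in (10) is therefore at least $a/4-w$ when $k>d$, and at least $-w$ otherwise. If $k\le d$, then $a\le u$. It follows that

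$$\mathbb Ea\le\mathbb E[u+4w]+\frac{8|X|\ell}{\varepsilon R}.\tag{11}$$

For $i<k$ we have $-G_i\ge\mu(i)_-/2-a$. If $k<N$ and $r_k\notin X$, we have $-G_k\ge\mu(k)_--a-\kappa$. The voxels of $X$ contribute at most $w$ to $b$. So the second sum in (10) is at least $(b-w)/2-3a/2-\kappa$, and

$$\mathbb Eb\le\mathbb E[w+3a+2\kappa]+\frac4{\varepsilon R}+12\varepsilon.\tag{12}$$

Finally, fix the ray and the opacities, and let $K$ be the first hit in $\hat{\mathbf x}$. The event $K>k$ requires $k<N$, so its probability is at most $\exp(-2\ln R\sum_{i\in I}p_i)\le1/R$. The loss on this event is at most $1$. When $K\le k$, we have $\mu(K-1)_+\le a$. Each $i\in I$ equals $K$ with probability at most $2p_i\ln R$, and $\mu(N)_-=0$. Hence

$$\mathbb E\,Q(\hat{\mathbf x})\le1/R+\mathbb Ea+2\ln R\;\mathbb Eb.$$

Substituting (11) and (12) completes the proof. ∎

## 3. Implementation Details

Algorithm 1 reads each ray once and stores one number per voxel. Step 5 needs $O(V+R)$ further memory. No graph with auxiliary variables is built. The votes can be formed from several kinds of input.

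**Noisy depth with outliers.** Let $y_r$ be $d_r$ plus integer noise, clipped to $\{0,\dots,N_r\}$. Suppose the noise is symmetric and unimodal, with mass $q$ at zero. With probability $\eta$, let $y_r$ instead be drawn from an arbitrary law, which may depend on the ray and the scene. Each of the events $y_r\le d_r$ and $y_r\ge d_r$ has probability at least $(1-\eta)(1+q)/2$. So every ray is regular with

$$\gamma=\tfrac12\big((1-\eta)q-\eta\big),\qquad\rho=q+\eta,\tag{13}$$

provided $\gamma>0$. If $\eta\le q/3$, then $\gamma\ge q/6$ and $\rho\le8\gamma$, and Theorem 1 gives $O(A\ell/q^2)$ errors.

**Several matches per pixel.** If the matches carry weights summing to one, average their votes (2) with these weights.

A low rate of correct matches can also be handled when the law of the clutter is known. Suppose each list has at most $c$ entries. On a ray that hits the scene, it contains the true match with probability at least $\pi$. The expected number of other entries at positions up to $i$ is a known value $h_r(i)$. The votes

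$$s_r(i)=\frac{\#\{\text{entries at positions}\le i\}-h_r(i)-\pi/2}{c+1}$$

then satisfy (3) with $\gamma=\pi/(4c+4)$ and $\rho=0$.

**Unobserved space.** The output contains only voxels at which rays stop. Theorems 1 and 2 remain valid for any completion that keeps the first hits of the survivors. With two labels, the completion of least area is one ordinary graph cut.

## 4. Lower Bounds and Comparison

We first show that the dependence on $A$, $V$ and $\gamma$ in Theorem 1 cannot be improved when $\rho=O(\gamma)$.

**Theorem 5.** *Let $n$ be sufficiently large, $1\le A\le n^{9/4}$ and $0<\gamma\le1/4$. There is a set of straight rays in the $n^3$ grid with the following property. For every algorithm, some scene with $A$ visible voxels and some noise laws make the expected number of wrong rays at least $cA\ln n/\gamma^2$. Here $c>0$ is absolute, and all rays are regular with $\rho=0$.*

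*Proof.* We use the following theorem of Pohoata [15]. For every $\zeta>0$ and all small $\delta$, there are at least $\delta^{-3/2+\zeta}$ points in the unit square, each with a line through it, such that every point is at distance at least $\delta$ from all the other lines.

Take $\delta=3/n$ and scale by $n$. Perturb the pairs slightly so that each point is interior to a grid cell and the lines avoid cell corners. Call these cells *candidates*. A cell has diameter $\sqrt2$, so each line meets exactly one candidate. Repeat the picture in the middle plane of all $n$ layers. For large $n$ this gives at least $n^{12/5}$ lines.

Choose $A$ disjoint groups of $J=\lfloor n^{3/20}\rfloor$ lines. In each group, independently occupy one uniformly random candidate. Use $m=\lfloor\ln J/(88\gamma^2)\rfloor$ rays along each chosen line. A ray reports its candidate with probability $1/2+\gamma$ if the candidate is occupied, and $1/2-\gamma$ if it is not. In all other cases it reports $N_r$. Condition (3) holds with $\rho=0$.

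The Kullback–Leibler divergence between the two laws is at most $4\gamma^2/(1/4-\gamma^2)\le22\gamma^2$. Comparing with an empty group shows that the data carry at most $22\gamma^2m\le\frac14\ln J$ nats about the occupied candidate of a group. By Fano's inequality, any estimate of that candidate is wrong with probability at least $1/2$ once $J\ge16$.

A labelling that is correct on all rays of a group identifies its candidate. A labelling that is wrong on one ray is wrong on all $m$ rays along the same line. The expected number of wrong rays, averaged over the scenes, is therefore at least $Am/2$. ∎

The tolerated rate of outliers is also best possible. The argument is the standard one for Huber's contamination model [16].

**Proposition 6.** *In the outlier model of Section 3, if $(1-\eta)q\le\eta$, then for some parallel rays every algorithm has expected error at least $R/2$ on one of two flat walls.*

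*Proof.* Place the wall at depth $d$ or $d+1$, and let $P$ and $P'$ be the two laws of a measurement before clipping and contamination. By unimodality, $\max(P,P')$ has total mass $1+q$. The hypothesis says $(1-\eta)(1+q)\le1$. So the law $\max(P,P')/(1+q)$ dominates both $(1-\eta)P$ and $(1-\eta)P'$, and either wall can produce it. The two scenes then give identically distributed data, yet they disagree on every ray. ∎

By (13), our algorithm succeeds throughout the complementary range $(1-\eta)q>\eta$.

Finally we compare with relaxations. Up to scale and an additive constant, and without the distance weighting, the single-match depth cost of [1] is $f(|K-y|)$ with $f(t)=\min(t/\Delta,1)$. A ray that hits nothing pays $1$. By a *convex relaxation* we mean any convex function of the occupancies in $[0,1]^N$ that is at most this cost on binary vectors. It may depend on $y$.

**Proposition 7.** *Let $3\le d\le N-4$, and let $y-d$ be uniform on $\{-3,\dots,3\}$. Let $\mathbf z$ have occupancy $0$ before position $d$ and $1/2$ from $d$ on. For every convex relaxation, the expected relaxed cost of $\mathbf z$ is below the expected cost of every binary labelling by at least $f(2)/14$.*

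*Proof.* Since $f$ is nondecreasing, the best binary labellings have first hit $d$. Their expected cost is $F=\frac27\big(f(1)+f(2)+f(3)\big)$.

Put $j=\max(y,d+1)$. The vector $\mathbf z$ is the midpoint of the labelling that occupies positions $d,\dots,j-1$ and the labelling that occupies $j,\dots,N-1$. The first has expected cost $F$. The second has expected cost $\frac17\big(f(1)+f(2)+f(3)+f(4)\big)$. Since $f(4)\le f(1)+f(3)$, this is at most $F-f(2)/7$. Convexity gives the claim. ∎

For parallel rays facing a wall these deficits add up, so more images do not close the gap. This agrees with the half-occupied volumes observed in [2]. The same noise is regular with $\gamma=1/14$ and $\rho=1/7$, so Theorem 1 makes only $O(A\ell)$ errors on it, however many rays there are.

## 5. Conclusion

Under independent depth noise whose median is the true depth with a margin, exact handling of visibility costs only linear time. The number of wrong rays is governed by the visible surface, and the volume enters only through a logarithm. The rate is optimal in the range of Theorem 5 when $\rho=O(\gamma)$, and the tolerated outlier rate is optimal for every symmetric unimodal noise law.

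Two questions remain open. We do not know whether an efficient method can remove the factor $1+\rho/\gamma$, or the dependence of $H$ on the number of visible voxels along an irregular ray. Our method also needs depth measurements, and we have no comparable bound for colour or class measurements alone.
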